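# The Cost-Balanced Path Problem on a Fixed Network: Enumeration Is Nearly Optimal on Every Two-Way Network under Non-Uniform ETH

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Cost-Balanced Path Problem (CBPP) asks for a simple origin–destination path whose cost is as close to zero as possible. This paper studies how much the shape of the network can help in solving it. On a network with $n$ nodes and $N$ origin–destination paths, the problem can be solved by listing the $N$ paths. Assuming a non-uniform version of the Exponential Time Hypothesis (ETH), we prove a lower bound of $N^{\Omega(1/\log\log N)}$ on *every* two-way network, even after unlimited preprocessing of the network. Enumeration is thus optimal up to a factor $O(\log\log N)$ in the exponent. For an arbitrary directed network, the bound is $N^{\Omega(1/\log(2+n/\log N))}$. It becomes $N^{\Omega(1)}$ when the network is acyclic or has exponentially many paths. The hard costs are integers with $O(\log N)$ bits. The proof rests on two unconditional results: a Sauer–Shelah-type theorem that does not depend on the size of the ground set, and the existence, in every two-way network, of a set of edges that identifies each path and meets it only $O(\log^5N)$ times.

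**Keywords:** cost-balanced paths; exact path length; Exponential Time Hypothesis; Sauer–Shelah lemma; tracking sets

## 1. Introduction

This paper studies the Cost-Balanced Path Problem (CBPP) of Ambrosino and Cerrone [1]. A *network* is a directed graph $G=(V,A)$ with $n$ nodes, an origin $o$ and a destination $d\ne o$. Paths are always simple. Given integer arc costs $c_e\in[-M,M]$, the CBPP asks for an $o$–$d$ path $p$ that minimizes $|c(p)|$, where $c(p)=\sum_{e\in p}c_e$. We write $N$ for the number of $o$–$d$ paths and assume $N\ge2$. The network is *two-way* if the reverse of each arc is also an arc. Logarithms are in base 2.

In the applications described in [1], electric vehicles and bike relocation, the road network stays the same while the costs change. One may therefore hope to exploit its structure, possibly after a long preprocessing. NP-hardness does not exclude this, because a reduction builds a network of its own choice. To exclude it, one has to place a hard problem inside a network chosen by someone else, using only the costs. Cycles are the main obstacle, since the choices open to a simple path depend on the nodes that it has already visited.

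The contributions are the following.

(i) On every two-way network, the CBPP can encode all Exact Cover instances of dimension $\Omega(\log N/\log\log N)$. On every directed network, it can encode those of dimension $\Omega(\log N/\log(2+n/\log N))$. Both statements are unconditional.

(ii) Under non-uniform ETH, this gives a lower bound for each individual network. It determines exactly which classes of networks admit algorithms with running time $2^{o(n)}$, or $2^{O(n)}$. It also shows that a class of two-way networks admits a polynomial algorithm only if $N\le n^{O(\log\log n)}$, while $N\le n^{O(1)}$ is sufficient.

(iii) Lower bounds also hold with length or hop constraints, and for the cost-balanced Traveling Salesman Problem.

Section 2 reviews earlier work. Section 3 contains the theorems, their proofs and the extensions. Section 4 considers instances of the kind tested in [1], and Section 5 concludes.

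## 2. Literature Review

The authors of [1] prove that the CBPP is NP-hard, and that it is polynomial when the costs have one sign or are differences of elevations. They ask for ways of generating difficult instances. Heuristics are given in [2]. Paths of a prescribed length are studied in [3], and the usual reduction from Subset Sum gives NP-hardness already on graphs of pathwidth two (see, e.g., [4]). Sharp conditional lower bounds for Subset Sum and bicriteria paths appear in [5]. In these hardness results, the reduction chooses the graph. Our statements are closer in form to Marx's theorem [6], which bounds the complexity of constraint satisfaction on every class of graphs, with a logarithmic loss in the exponent.

The Sauer–Shelah lemma [7,8] has been used to place hard instances in an arbitrary large family of solutions, for example in [9]. Applied directly to paths, it gives the exponent $\log N/\log n$. This is trivial when $N\le n^{\log n}$, and it is not tight on complete graphs. The cubes used below go back to a variant of the lemma due to Ajtai [10] and Micciancio [11]. The hypothesis in [11] depends on the size of the ground set and requires more than $s!$ sets of size $s$. Proposition 1 has neither restriction.

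Sets that identify paths are known as tracking sets [12], and their size is usually minimized. We need instead to bound their intersection with each path. Our counting argument for 3-connected graphs is related to the superpolynomial bound of Aldred and Thomassen [13] on the number of cycles in 3-connected cubic graphs.

## 3. Problem Complexity on a Fixed Network

### 3.1. Problem Complexity

Let $\mathcal F$ be a family of subsets of a finite set $E$. A *$k$-cube* of $\mathcal F$ consists of sets $E_1,\dots,E_k\subseteq E$ such that, for every $y\in\{0,1\}^k$, some $S\in\mathcal F$ satisfies $|S\cap E_i|=y_i$ for all $i$. A $k$-cube of a network is a $k$-cube of its $o$–$d$ paths, regarded as sets of arcs. Clearly $k\le\log N$.

Let $g$ be any of the following quantities that applies to the network:

$$
g=\begin{cases}\log(2+\log N)&\text{for a two-way network,}\\ \log(2+n/\log N)&\text{for an arbitrary network,}\\ 1&\text{for an acyclic network.}\end{cases}\tag{1}
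$$

**Theorem 1.** *There is an absolute constant $\gamma>0$ such that every network has a $k$-cube with $k\ge\gamma(\log N)/g$.*

The theorem follows from two propositions, proved in Sections 3.2 and 3.3. A set $R\subseteq A$ is a *tracking set* if distinct $o$–$d$ paths have distinct intersections with $R$. Its *load* is the largest value of $|p\cap R|$ over these paths.

**Proposition 1.** *Every family of $N\ge2$ sets, each with at most $s$ elements, has a $k$-cube with*
$$k=\Omega\!\left(\frac{\log N}{\log(2+s/\log N)}\right).$$

**Proposition 2.** *Every two-way network has a tracking set of load $O(\log^5N)$.*

**Proof of Theorem 1.** If $R$ is a tracking set of load $s$, apply Proposition 1 to the $N$ sets $p\cap R$, with ground set $R$. A cube of this family is a cube of the network. For a two-way network, use Proposition 2. For an arbitrary network, take $R=A$, whose load is less than $n$.

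For an acyclic network, select at each node other than $d$ an arc to a successor with the largest number of paths to $d$, if there is a successor. Let $R$ consist of the unselected arcs. A path is determined by its arcs in $R$. Each of them at least halves the number of paths from the current node to $d$, so the load is at most $\log N$. □

To allow any preprocessing of the network, we measure complexity by circuits. Let $C(G,M)\ge1$ be the least size of a Boolean circuit of fan-in two that reads costs in $[-M,M]$ and decides whether the optimum of the CBPP on $G$ is zero. Algorithms can be simulated by circuits with polynomial overhead, so lower bounds on $C(G,M)$ also bound running times.

We use the following form of ETH [14]. It concerns circuits and all large input sizes, and is therefore stronger than the usual form.

**Non-uniform ETH.** *There is $\delta>0$ such that, for all sufficiently large $v$, no circuit of size $2^{\delta v}$ decides the satisfiability of 3-CNF formulas with $v$ variables.*

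**Theorem 2.** *Assume non-uniform ETH. There is $\varepsilon>0$ such that, for every network and every $M\ge1$,*
$$C(G,M)\ge\varepsilon\,\min\{M,\,N^{1/g}\}^{\varepsilon}.$$

**Proof of Theorem 2.** Exact Cover of dimension $k$ asks whether a given matrix $B\in\{0,1\}^{k\times k}$ admits $y\in\{0,1\}^k$ with $By=\mathbf 1$. By the sparsification lemma [14] and the standard linear-size reduction from 3-SAT, it requires circuits of size $2^{\delta'k}$, for some $\delta'>0$ and all large $k$.

Let $k$ be the smaller of $\lfloor(\log M)/4\rfloor$ and the dimension given by Theorem 1. If $k$ is below a fixed constant, then $\min\{M,N^{1/g}\}$ is bounded and the claim holds for small $\varepsilon$. Otherwise, fix a $k$-cube $E_1,\dots,E_k$. Given $B$, put

$$
\omega_j=k2^k+2^{j-1}\quad(1\le j\le k),\qquad \ell_e=\sum_{i:\,e\in E_i}\ \sum_{j=1}^kB_{ji}\,\omega_j .
$$

Let $c_e=\ell_e-\sum_j\omega_j$ if $e$ leaves $o$, and $c_e=\ell_e$ otherwise. Then $|c_e|\le k^32^{k+1}\le16^k\le M$. For a path $p$, let $y_i=|p\cap E_i|$ and $r=By$. We have

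$$
c(p)=\sum_{j=1}^k(r_j-1)\,\omega_j .\tag{2}
$$

Every solution of Exact Cover is the vector $y$ of some path, and that path has cost zero.

Conversely, suppose that $c(p)=0$. The $r_j$ are non-negative integers. The right side of (2) is positive if $\sum_jr_j>k$ and negative if $\sum_jr_j<k$. Hence $\sum_jr_j=k$ and $\sum_jr_j2^{j-1}=2^k-1$. Repeatedly merging two equal powers of two in the last sum reduces its number of terms and ends with the binary expansion of $2^k-1$. This expansion still has $k$ terms, so no merge is possible and $r=\mathbf 1$. Thus $By=\mathbf 1$. An entry $y_i\ge2$ can occur only at a zero column of $B$, where it may be replaced by 0. This gives a solution of Exact Cover.

A circuit of size $C(G,M)$ reads $O(C(G,M))$ input bits, and each of them is computed from $B$ by a circuit of size $k^{O(1)}$. Therefore $C(G,M)\,k^{O(1)}\ge2^{\delta'k}$. Since $2^k\ge\min\{M^{1/4}/2,\,N^{\gamma/g}\}$, the theorem follows. □

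Only arcs leaving the origin receive negative costs. Hence the same bound holds for finding a path of prescribed length when all lengths are non-negative.

**Corollary 1.** *Assume non-uniform ETH. Consider the CBPP on any class of networks, with costs written in binary and running times taken up to a factor polynomial in the input length.*

*(a) It is solvable in time $2^{o(n)}$ if and only if $N\le2^{o(n)}$ on the class. It is solvable in time $2^{O(n)}$ if and only if $N\le2^{O(n)}$.*

*(b) If the networks are two-way and the problem is polynomial, then $N\le n^{O(\log\log n)}$.*

*(c) If the networks are acyclic, the problem is polynomial if and only if $N\le n^{O(1)}$.*

**Proof of Corollary 1.** The paths can be listed in time $Nn^{O(1)}$ by backtracking, extending a partial path only when it can still be completed. This gives the upper bounds.

For the lower bounds, take $M=N$ in Theorem 2. Since $N\le n!$, the input length is polynomial in $n$. If $N\ge2^{\alpha n}$ for a fixed $\alpha>0$, then $g=O(1)$ and the bound is $N^{\Omega(1)}$, which proves (a). In (b), we obtain $\log N/\log(2+\log N)=O(\log n)$. In (c), we obtain $\log N=O(\log n)$. □

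### 3.2. Cubes in Families of Small Sets

The idea is to hash the ground set into few boxes. Elements that carry much information are sent to many boxes.

**Proof of Proposition 1.** Put $h=\log N$. Two distinct sets give a 1-cube, so we may assume $h\ge32$. We may also replace $s$ by $\max\{s,h\}$, so that $\rho=s/h\ge1$.

*Step 1: weights.* Order the ground set, and write each member of the family as an increasing sequence. For $S=\{e_1<\dots<e_r\}$, consider the members that begin with $e_1,\dots,e_{j-1}$, and let $q_S(e_j)$ be the fraction of them whose next element is $e_j$. The product of these fractions telescopes, so $\prod_{e\in S}q_S(e)\ge1/N$.

Let the $u_e$ be independent, with $\Pr(u_e\ge t)=2^{-t/2}$ for $t\ge0$. Call $S$ *good* if

$$
2^{-u_e}\le q_S(e)\ \text{ for all }e\in S,\qquad\text{and}\qquad\sum_{e\in S}u_e\le h+6s .
$$

The first condition has probability at least $N^{-1/2}$. Given it, each excess $u_e-\log(1/q_S(e))$ has mean $2/\ln2<3$. By Markov's inequality, the second condition then holds with probability at least $1/2$.

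Fix the $u_e$ so that at least $\sqrt N/2$ sets are good, and put $w_e=\lceil u_e\rceil+1$. Every good set has weight $w(S)=\sum_{e\in S}w_e\le W$, where $W=9s$.

*Step 2: few good sets are close to a given one.* Let $\lambda=1/(640\rho)$. We claim that, for each good $S$,

$$
\sum_{S'\text{ good}}\lambda^{w(S\triangle S')}\le2^{h/80}.\tag{3}
$$

For $e\in S'$ we have $\lambda^{w_e}\le\lambda\,q_{S'}(e)$. So the term of $S'$ is at most $\lambda^{|S\triangle S'|}\prod_{e\in S'\setminus S}q_{S'}(e)$.

Define the *pattern* of $S'$ by replacing, in its increasing sequence, every element outside $S$ with a star. Over the sets with a fixed pattern, the products $\prod_{e\in S'\setminus S}q_{S'}(e)$ sum to at most 1. To see this, sum over the values of the stars from the last to the first: the fractions that follow a fixed initial sequence sum to at most 1.

A pattern is specified by $U=S\cap S'$ and by the number of stars in each of the $|U|+1$ gaps. Thus the left side of (3) is at most

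$$
\sum_{U\subseteq S}\frac{\lambda^{|S\setminus U|}}{(1-\lambda)^{|U|+1}}\le\frac{(1+\lambda)^s}{(1-\lambda)^{s+1}}\le\exp(5\lambda s)\le2^{h/80}.
$$

*Step 3: hashing.* Give each element $e$ exactly $w_e$ tokens. Put every token, independently and uniformly, into one of $D=\lceil W/\lambda^2\rceil$ boxes. The *image* of $S$ is the set of boxes that hold a token of an element of $S$. A box is *crowded* for $S$ if it holds at least two such tokens.

If good sets $S$ and $S'$ have the same image, all tokens of $S'\setminus S$ lie in the image of $S$. This has probability at most $\lambda^{2w(S'\setminus S)}$. The same holds with $S$ and $S'$ exchanged, so the probability of equal images is at most $\lambda^{w(S\triangle S')}$. By (3), the expected number of good sets with the same image as $S$ is at most $2^{h/80}$.

The expected number of boxes crowded for $S$ is at most $W^2/(2D)\le\lambda^2W/2$. Put $b=2\lambda^2W$. By Markov's inequality, there is a placement of the tokens for which at least $\sqrt N/4$ good sets have both of these properties:

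- their image belongs to at most $4\cdot2^{h/80}$ good sets;
- they have at most $b$ crowded boxes.

The number of possible sets of at most $b$ boxes is at most

$$
(\mathrm eD/b)^b\le(\mathrm e/\lambda^4)^b\le2^{4b/\lambda}=2^{9h/80}.
$$

So at least $2^{3h/8-4}\ge2^{h/4}$ members have distinct images and the same crowded boxes. Discard these boxes. In the remaining boxes, the numbers of tokens of these members form distinct 0–1 vectors.

*Step 4: the cube.* Let $k\ge1$ be the largest number of coordinates on which these vectors take all $2^k$ values. The Sauer–Shelah lemma [7,8] gives $2^{h/4}\le(\mathrm eD/k)^k$. Since $D=O(\rho^3h)$, the ratio $x=h/k$ satisfies $x\le4\log x+O(\log(2+\rho))$. Hence $x=O(\log(2+\rho))$.

For each of these $k$ boxes, let $E_i$ be the set of elements with a token in it. The sets $E_1,\dots,E_k$ form the required cube. □

### 3.3. Tracking Sets in Two-Way Networks

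The paths of a two-way network correspond to those of its underlying undirected graph, so all graphs in this subsection are undirected. An *ear* of a path $P$ is a path with two distinct ends on $P$ and no other node or edge in $P$. Let $\nu(P)$ be the largest number of pairwise node-disjoint ears of $P$.

**Lemma 1.** *If $T$ is a depth-first search tree of a connected simple graph, every path $P$ has at most $4\nu(P)$ edges outside $T$.*

**Proof of Lemma 1.** Consider the ears contained in $T$. Choose one whose top node is as deep as possible, put that node into a set $X$, discard the ears containing it, and repeat. The chosen ears are disjoint. So $|X|\le\nu(P)$, and $X$ meets every ear contained in $T$.

Suppose that two nodes of $P$ lie in the same component $Y$ of $T-X$. The tree path between them contains no ear, so it is a subpath of $P$. It follows that every edge of $P$ with both ends in $Y$ is a tree edge, and that at most two edges of $P$ have exactly one end in $Y$.

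Call a component *upper* if it contains the parent of a node of $X$. There are at most $|X|$ upper components. A non-tree edge of $P$ joins a node $x$ to a descendant $y$. If neither is in $X$, they lie in different components. The tree path from $x$ down to $y$ then meets $X$, so the component of $x$ is upper.

Thus every non-tree edge of $P$ has an end in $X$ or leaves an upper component. There are at most $2|X|+2|X|$ such edges. □

**Lemma 2.** *Let $u,v$ be non-adjacent nodes of a simple graph $K$ such that $K+uv$ is 3-connected. If $K$ has at most $2^h$ paths from $u$ to $v$, where $h\ge1$, then each such path $P$ satisfies $\nu(P)=O(h^4)$.*

**Proof of Lemma 2.** A *ladder* consists of two disjoint paths, the rails, joined by $r\ge1$ disjoint paths, the rungs, that meet the rails only at their ends and in the same order. There are at least $2^{r-1}$ paths from either end of the first rung to either end of the last: one can cross any subset of the rungs that has the right parity.

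*Step 1: reduction to nested ears.* Take a family of disjoint ears. The *span* of an ear is the subpath of $P$ between its ends. Ears with edge-disjoint spans can replace their spans independently, so there are at most $h$ of them. As the spans are intervals of $P$, some set of at most $h$ edges of $P$ meets all spans.

Fix one of these edges, and consider the ears whose spans contain it. Order them by their ends nearer to $u$. By the Erdős–Szekeres theorem, a sequence of more than $r_1r_2$ distinct numbers has an increasing subsequence longer than $r_1$ or a decreasing one longer than $r_2$. Apply this to the positions of the other ends along $P$.

An increasing subsequence gives a ladder that can be traversed from $u$ to $v$, so its length is at most $h+1$. A decreasing subsequence gives ears $Q_1,\dots,Q_r$, where $Q_i$ has ends $a_i,b_i$, and $P$ visits these ends in the order

$$
a_1,\dots,a_r,\ b_r,\dots,b_1 .
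$$

It is therefore enough to prove that $r=O(h^2)$.

Let $L=P\cup Q_1\cup\dots\cup Q_r$. Its rails are $P[u,a_r]$ and $P[b_r,v]$, and its rungs are the $Q_i$. Give depth $i$ to the nodes of $Q_i$. Give depth $i+\frac12$ to the nodes of $P$ strictly between $a_i$ and $a_{i+1}$, or between $b_{i+1}$ and $b_i$. Nodes before $a_1$ or after $b_1$ have depth $\frac12$, and nodes strictly between $a_r$ and $b_r$ have depth $r+\frac12$.

A *jump* is a path of $K$ with distinct ends in $L$ and no other node or edge in $L$. Put $t=\lfloor h\rfloor+3$.

*Step 2: the depths of the ends of a jump differ by less than $t$.* Let the ends be $x$ and $y$, with $y$ the deeper one. Let $Q_j,\dots,Q_l$ be the rungs whose depths lie strictly between theirs. If there is no such rung, the difference is at most 1.

Otherwise, by symmetry, assume that $x$ is not on the rail of $v$. Form $u$–$v$ paths as follows:

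1. Go in $L$ from $u$ to $x$, at depths less than $j$ and avoiding the rail of $v$.
2. Take the jump to $y$, and continue to $a_l$ through nodes of $L$ of depth greater than $l$.
3. Go from $a_l$ to $b_j$ in the ladder with rungs $Q_l,\dots,Q_j$.
4. Follow $P$ from $b_j$ to $v$.

This gives $2^{l-j}$ simple paths. So $l-j\le h$, and the depths differ by at most $h+2<t$.

*Step 3: disjoint jumps.* For $1<i<r$, the graph $K+uv-\{a_i,b_i\}$ is connected. In it, take a shortest path $J_i$ from the nodes of $L$ of depth less than $i$ to those of depth at least $i$. It has no inner node in $L$. It does not use $uv$, since both $u$ and $v$ have depth less than $i$. It is not an edge of $L$, since it avoids $a_i$ and $b_i$. Thus $J_i$ is a jump, whose ends $x_i,y_i$ satisfy

$$
i-t<\operatorname{depth}(x_i)<i\le\operatorname{depth}(y_i)<i+t .
$$

Keep only the indices $i=t+1,3t+1,5t+1,\dots$ with $i+t\le r$. Their jumps are pairwise disjoint. Indeed, if $J_i$ met $J_{i'}$ with $i<i'$, their union would contain a jump from $x_i$ to $y_{i'}$, contrary to Step 2.

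*Step 4: independent choices.* For each retained index $i$, the rails join $\{a_{i-t},b_{i-t}\}$ to $\{a_{i+t},b_{i+t}\}$ by two disjoint paths. We construct a second such pair that uses $J_i$.

If an end of $J_i$ is an inner node of a rung, extend $J_i$ along that rung. Choose the directions so that both ends of the extended path lie on the same rail. Whenever both ends lie on the same rail, the path can replace the piece of that rail between them.

In the remaining case, $x_i$ and $y_i$ lie on different rails. As $y_i\notin\{a_i,b_i\}$, its depth exceeds $i$. Then one of the two paths changes rail by $J_i$, the other changes rail by $Q_i$, and they remain disjoint.

These choices are independent for the $\lfloor(r-1)/(2t)\rfloor$ retained indices. Each combination gives two disjoint paths from $\{u,v\}$ to $\{a_r,b_r\}$, which $P[a_r,b_r]$ joins into a $u$–$v$ path. Distinct combinations use distinct sets of jumps. Hence $\lfloor(r-1)/(2t)\rfloor\le h$, and $r=O(h^2)$. □

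Lemma 2 fails without 3-connectivity: a ladder with both terminals at the same end has about as many ears as paths. We therefore decompose the graph first.

**Proof of Proposition 2.** Put $h=\log N$. A *two-terminal graph* $K$ has terminals $u\ne v$, and each of its nodes and edges lies on a $u$–$v$ path. Let $N(K)$ be the number of these paths. After useless nodes and edges are deleted, our graph is a two-terminal graph with terminals $o,d$.

We use the decomposition into 3-connected components [15] in the following form. A two-terminal graph $K$ with more than one edge is obtained from a *skeleton* $K_0$ with the same terminals, by replacing each edge $f$ with a smaller two-terminal graph $K_f$. The terminals of $K_f$ are the ends of $f$, and the graphs $K_f$ are otherwise disjoint. The skeleton is one of the following:

- two edges in series;
- two edges in parallel;
- a simple graph in which $u,v$ are non-adjacent and $K_0+uv$ is 3-connected.

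A $u$–$v$ path of $K$ consists of a $u$–$v$ path of $K_0$ and, for each of its edges $f$, an arbitrary path between the terminals of $K_f$. Apply the decomposition recursively. Every skeleton that occurs has at most $N$ paths between its terminals.

*Construction.* In a series skeleton, mark no edge. In a parallel skeleton, mark one edge $f$ with the smaller value of $N(K_f)$. In a skeleton of the third kind, mark the edges outside a depth-first search tree. In each case, the unmarked edges form a spanning tree. By Lemmas 1 and 2, a path between the terminals of any skeleton has at most $\beta=O(h^4)$ marked edges.

Let $R(K)$ be empty if $K$ is a single edge. Otherwise, let it contain all the sets $R(K_f)$ and, for every marked $f$, the edges of $K_f$ at one fixed terminal of $K_f$. A path uses exactly one of the latter edges if it passes through $K_f$, and none otherwise.

So $p\cap R(K)$ determines the marked edges of the skeleton path of $p$. These determine the skeleton path, because the symmetric difference of two distinct $u$–$v$ paths contains a cycle. By induction, $R(K)$ is a tracking set.

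*The load.* Let $\tau(p)$ be the number of skeletons in the recursive decomposition in which $p$ uses a marked edge. Then $|p\cap R(K)|\le\beta\,\tau(p)$. We prove by induction that

$$
\tau(p)\le\max\{0,\ 2\log N(K)-1\}.\tag{4}
$$

This is clear for a single edge. Otherwise, let $f_1,\dots,f_z$ be the edges of the skeleton path of $p$ with $N(K_{f_i})\ge2$. Since $\prod_iN(K_{f_i})\le N(K)$, the skeletons below $K_0$ contribute at most

$$
\sum_{i=1}^z\bigl(2\log N(K_{f_i})-1\bigr)\le2\log N(K)-z .
$$

This proves (4) if $p$ uses no marked edge of $K_0$, or if $z\ge2$. Suppose that $p$ uses a marked edge of $K_0$, so that $N(K)\ge2$. If $z=0$, then $\tau(p)=1$ and (4) holds.

If $z=1$, it is enough to show that $N(K)\ge2N(K_{f_1})$. For a parallel skeleton, this follows from the choice of the marked edge. For a skeleton of the third kind, take an edge $f\ne f_1$ of the skeleton path. The graph $K_0+uv-f$ is 2-connected, so it has a cycle through $uv$ and $f_1$. Thus $f_1$ lies on a second $u$–$v$ path of $K_0$, which gives the inequality.

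By (4), the load is at most $2\beta h=O(h^5)$. In the two-way network, take both arcs of every edge of the tracking set. □

### 3.4. Model Extensions

The model in [1] can bound the distance traveled and the number of arcs. Such constraints select a subfamily of the paths, independently of the costs.

**Corollary 2.** *Assume non-uniform ETH. Fix any family of $N'\ge2$ origin–destination paths, or of $N'\ge2$ Hamiltonian cycles, in a directed graph with $n$ nodes. The bound of Theorem 2 holds for deciding whether a member has cost zero, with $N'$ in place of $N$ and $g=\log(2+n/\log N')$.*

**Proof of Corollary 2.** Apply Proposition 1 with $s=n$, and repeat the proof of Theorem 2. For Hamiltonian cycles, any fixed node plays the role of $o$. □

If distances are positive and only shortest paths are allowed, the feasible paths are those of an acyclic subnetwork, and one may take $g=1$.

## 4. Results for Grids, Complete Graphs and Random Costs

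A two-way square grid with terminals at opposite corners has $2^{\Theta(n)}$ paths [16]. A complete directed graph has $n^{\Theta(n)}$ paths and Hamiltonian cycles. Under non-uniform ETH, and for costs with $\Theta(\log N)$ bits, the complexity of the CBPP is therefore $2^{\Theta(n)}$ on grids and $n^{\Theta(n)}$ on complete graphs. The latter also holds for the cost-balanced Traveling Salesman Problem. In particular, the $2^nn^{O(1)}$ algorithm for minimum-cost tours [17] has no counterpart for balanced costs.

The uniform random instances of [1] have $M\le1000$ and were solved quickly. Our last statement concerns the same distribution for large $M$. It adapts the known connection between number balancing and lattice problems (see [18]) to an arbitrary network.

**Proposition 3.** *Let $q\ge3$ be odd, let $r\ge1$ be an integer with $q^r\le N$, and put $M=(q^r-1)/2$. Let $Z$ be an $r\times|A|$ matrix of independent uniform integers in $[-(q-1)/2,(q-1)/2]$, and put $c_e=\sum_iZ_{ie}q^{i-1}$. Then the costs are independent uniform integers in $[-M,M]$, and a zero-cost path exists with probability at least $1/(2n^2)$. Each such path yields, in polynomial time, a non-zero integer vector $(x,z)$ with entries in $[-n,n]$ and $Zx+z\equiv0\pmod q$.*

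**Proof of Proposition 3.** The columns of $Z$ are the balanced base-$q$ expansions of the costs, which gives uniformity. Put $Q=q^r$. The cost of a path has a symmetric unimodal distribution on at most $nQ$ values. It is therefore zero with probability between $1/(nQ)$ and $1/Q$.

Each of two distinct paths has an arc that the other lacks, so both have cost zero with probability at most $Q^{-2}$. The number of zero-cost paths thus has mean at least $N/(nQ)$ and second moment at most $2N^2/Q^2$. The Cauchy–Schwarz inequality gives the probability bound.

Let $x$ be the incidence vector of a zero-cost path, and put $z_i=\sum_{j<i}(Zx)_j\,q^{j-i}$ for $1\le i\le r+1$. These numbers are integers because the total cost is zero. They satisfy $|z_i|\le n$ and $(Zx)_i+z_i=qz_{i+1}$. Take $z=(z_1,\dots,z_r)$. □

Finding such a vector is the Short Integer Solution problem. Suppose that $\log N\ge n^{\Omega(1)}$, as on grids, and take for $q$ a sufficiently large prime of polynomial size. That problem is then as hard as approximating worst-case lattice problems within polynomial factors [19], in dimension $r=\Theta(\log N/\log n)$. So the uniform generator, with large costs, is itself a candidate source of the difficult instances requested in [1].

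## 5. Conclusions

Under non-uniform ETH, the number of paths determines the exponent of the worst-case complexity of the CBPP on every two-way network, up to a factor $O(\log\log N)$. Planarity, small treewidth and preprocessing cannot give a larger saving once the costs have $\Theta(\log N)$ bits. On acyclic networks, and on all networks with exponentially many paths, the factor is constant.

We have not removed the factor $\log\log N$. Hence polynomial solvability remains undecided for some two-way classes with superpolynomially many, but at most $n^{O(\log\log n)}$, paths. For general directed networks, the factor can be as large as $O(\log n)$. By Proposition 1, a tracking set of load $O(\log N)$ would remove the loss for any network that has one. Finally, Theorem 1 asserts only that the cube exists. An efficient construction would turn it into a generator of hard costs for a given road network.

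## References

1. Ambrosino, D.; Cerrone, C. The Cost-Balanced Path Problem: A Mathematical Formulation and Complexity Analysis. *Mathematics* **2022**, *10*, 804.
2. Ambrosino, D.; Cerrone, C.; Sciomachen, A. A Constructive Heuristics and an Iterated Neighborhood Search Procedure to Solve the Cost-Balanced Path Problem. *Algorithms* **2022**, *15*, 364.
3. Nykänen, M.; Ukkonen, E. The exact path length problem. *J. Algorithms* **2002**, *42*, 41–53.
4. Amarilli, A.; Monet, M.; Sagar, H. Path Length Existence Problems in Bounded-Treewidth Probabilistic Graphs. arXiv:2610.17887, 2026.
5. Abboud, A.; Bringmann, K.; Hermelin, D.; Shabtay, D. SETH-Based Lower Bounds for Subset Sum and Bicriteria Path. arXiv:1704.04546, 2017.
6. Marx, D. Can you beat treewidth? *Theory Comput.* **2010**, *6*, 85–112.
7. Sauer, N. On the density of families of sets. *J. Combin. Theory Ser. A* **1972**, *13*, 145–147.
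8. Shelah, S. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific J. Math.* **1972**, *41*, 247–261.
9. Papadimitriou, C.; Schapira, M.; Singer, Y. On the hardness of being truthful. In *Proceedings of FOCS*, 2008.
10. Ajtai, M. The shortest vector problem in $L_2$ is NP-hard for randomized reductions. In *Proceedings of STOC*, 1998.
11. Micciancio, D. The shortest vector in a lattice is hard to approximate to within some constant. *SIAM J. Comput.* **2001**, *30*, 2008–2035.
12. Banik, A.; Katz, M.J.; Packer, E.; Simakov, M. Tracking paths. *Discrete Appl. Math.* **2020**, *282*, 22–34.
13. Aldred, R.E.L.; Thomassen, C. On the number of cycles in 3-connected cubic graphs. *J. Combin. Theory Ser. B* **1997**, *71*, 79–84.
14. Impagliazzo, R.; Paturi, R.; Zane, F. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* **2001**, *63*, 512–530.
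15. Hopcroft, J.E.; Tarjan, R.E. Dividing a graph into triconnected components. *SIAM J. Comput.* **1973**, *2*, 135–158.
16. Whittington, S.G.; Guttmann, A.J. Self-avoiding walks which cross a square. *J. Phys. A* **1990**, *23*, 5601–5609.
17. Held, M.; Karp, R.M. A dynamic programming approach to sequencing problems. *J. Soc. Ind. Appl. Math.* **1962**, *10*, 196–210.
18. Vafa, N.; Vaikuntanathan, V. Symmetric perceptrons, number partitioning and lattices. In *Proceedings of STOC*, 2025.
19. Micciancio, D.; Regev, O. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.* **2007**, *37*, 267–302.
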